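\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ntr}{\operatorname{tr}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\costc}{\mathrm{Cost}_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mN}{\mathcal N}
\newcommand{\mM}{\mathcal M}
\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\ml}{\mathfrak L}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fF}{\mathfrak F}
\newcommand{\tB}{\tilde B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eqdef}{\coloneqq}

\begin{document}

\title{A Convex Split Lemma without Error\\ and the Worst-Case Cost of Single-Shot Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

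\begin{abstract}
We prove a convex split lemma with no error term, by placing its registers in free rather than tensor position. As a consequence, every finite-dimensional quantum channel can be simulated with shared entanglement and at most $2I_{\max}+6$ bits of one-way communication, where $I_{\max}$ is its max-information. Finite-dimensional entanglement achieves this at every positive error. Commuting-operator entanglement achieves it at zero error, which finite-dimensional entanglement in general cannot. For a single channel use, the factor two is optimal. More generally, among channels with $I_{\max}\le k$, the largest single-shot one-way cost at diamond-distance error $0<\eps\le1/2$ is $k+\min\{k,\log(1/\eps)\}$, up to an absolute additive constant.
\end{abstract}

\maketitle

\noindent\textbf{Introduction:} Single-shot quantum information theory~\cite{Renner,Tomamichel} describes the cost of a task by an entropic quantity together with a correction. Channel simulation is a basic example. The reverse quantum Shannon theorem~\cite{BDH,BCR} states that, when entanglement is free, the asymptotic communication cost of a channel is its mutual information. For a single use, the relevant quantity is the max-information $I_{\max}$, and the standard protocols rest on decoupling~\cite{BCR} or on the convex split lemma~\cite{ADJ,CJT}. Their cost contains a correction of order $\log(1/\delta)$, where $\delta$ is the part of the error that is not spent on smoothing.

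Gour~\cite{Gour} showed that the convex split lemma is an equality when its error is measured by the collision relative entropy. He also emphasized \emph{universal} bounds, which involve additive quantities and no dimensions. His equality shows that the error of the convex split is positive for every finite number of registers, so no better analysis can remove it. This raises a question: does channel simulation admit a universal bound that stays finite as the error goes to zero, and if so, what is the best one?

The answer is known for a resource stronger than entanglement. With no-signalling correlations, exact simulation takes $\lceil 2^{I_{\max}}\rceil$ messages~\cite{DW}, and approximate simulation is governed by the smoothed max-information~\cite{FWTB}. For classical channels, shared randomness attains the exact no-signalling rate asymptotically~\cite{CLMW}. No-signalling protocols can also be rounded to entanglement-assisted ones at a loss in accuracy~\cite{OFB}. For entanglement-assisted simulation of quantum channels, the error exponent is known below a critical rate~\cite{LY}; see also~\cite{BCY} for decoupling and~\cite{SC} for the strong converse exponent. To our knowledge, however, the only general bound that survives as the error vanishes has been the teleportation cost $2\log\min\{|A|,|B|\}$.

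This paper answers the question through three results:
\begin{enumerate}
\item A \emph{free convex split lemma}, which is an exact operator identity with finitely many registers.
\item A \emph{universal upper bound} of $2I_{\max}+6$ bits on the one-way simulation cost, valid at every positive error, and at zero error with commuting-operator entanglement.
\item A \emph{matching single-shot converse}, which determines the best bound in terms of $I_{\max}$ and an error $0<\eps\le 1/2$, up to an additive constant.
\end{enumerate}
In the worst case, accuracy costs $\log(1/\eps)$ extra bits until the communication has doubled. Beyond that point, further accuracy requires only more entanglement. All proofs are in the appendices.\\

\noindent\textbf{Notations:} Channel inputs $A$ and outputs $B$ are finite-dimensional, with $|B|\ge2$. We write $\ml(A)$ for the operators on $A$, $\tB$ for a replica of $B$, and $\|\cdot\|$ for the operator norm. Logarithms are binary, and identity factors are often omitted. The Choi matrix of a channel $\mN$ from $A$ to $B$ is $J\eqdef\sum_{ij}|i\ra\la j|\otimes\mN(|i\ra\la j|)$.

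In a protocol, Alice measures her input together with her part of a shared state and sends the outcome $x\in[n]$ to Bob. Bob then applies a channel, depending on $x$, to his part. We write $\cost^\eps(\mN)$ for the least $\log n$ for which a protocol with a finite-dimensional shared state implements a channel $\mM$ with $\frac12\|\mM-\mN\|_\diamond\le\eps$. This is the cost under local operations and shared entanglement (LOSE). We write $\costc^\eps(\mN)$ when Alice and Bob may act by arbitrary commuting operator algebras. Clearly $\costc^\eps\le\cost^\eps$.\\

\noindent\textbf{Channel Divergences:} For an invertible state $\sigma$ on $B$, set
\begin{equation}\label{lk}
\lambda_\sigma\eqdef\big\|\sigma^{-\frac12}J\sigma^{-\frac12}\big\|,\qquad
\kappa_\sigma\eqdef\big\|\tr_B[J\sigma^{-1}J]\big\|.
\end{equation}
Their logarithms are the max relative entropy and the geometric collision relative entropy~\cite{FF} between $\mN$ and the channel that always outputs $\sigma$. Both numbers are multiplicative under tensor products, and $1\le\kappa_\sigma\le\lambda_\sigma$. We define
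\begin{equation}
I_{\max}(\mN)\eqdef\inf_\sigma\log\lambda_\sigma,\qquad
\hat I_2(\mN)\eqdef\inf_\sigma\log\kappa_\sigma .
\end{equation}
Equivalently, $2^{I_{\max}(\mN)}=\min\{\tr S: J\le I\otimes S\}$. The smoothed quantity $I^\eps_{\max}(\mN)$ is the minimum of $I_{\max}(\mM)$ over channels with $\frac12\|\mM-\mN\|_\diamond\le\eps$.\\

\noindent\textbf{Free Convex Split Lemma:} The usual convex split state $\tau^{RB^n}$ has $\rho^{RB}$ in a uniformly random one of $n$ registers and $\sigma$ in the others. The equality of~\cite{Gour} reads
\begin{equation}\label{gour}
D_2\big(\tau^{RB^n}\big\|\rho^R\otimes\sigma^{\otimes n}\big)=\log\Big(1+\frac\mu n\Big),
\end{equation}
where $D_2$ is the sandwiched collision relative entropy and $\log(1+\mu)=D_2(\rho^{RB}\|\rho^R\otimes\sigma)$.

We restate the problem in terms of Alice's measurement. Write $\sigma=\sum_is_i|i\ra\la i|$ and let $|\phi\ra\eqdef\sum_i\sqrt{s_i}|i\ra^{\tB}|i\ra^B$. For $b\in\ml(A\tB)$ put $E(b)\eqdef\la\phi|b|\phi\ra\in\ml(A)$. If the parties share $\phi$, an effect $M$ on $A\tB$ implements the completely positive map with Choi matrix $\sigma^{1/2}M^T\sigma^{1/2}$. The channel $\mN$ therefore corresponds to
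\begin{equation}\label{edef}
e\eqdef\big(\sigma^{-\frac12}J\sigma^{-\frac12}\big)^T ,
\end{equation}
which satisfies $E(e)=I$, $\|e\|=\lambda_\sigma$ and $\|E(e^2)\|=\kappa_\sigma$. With $n$ registers, Alice wants a measurement whose $x$th effect looks like $e/n$ from register $x$. The usual lemma says that the copies $e_x/n$ form an approximate measurement.

We replace the tensor product of the registers by their free product~\cite{VDN}. Each $b\in\ml(A\tB)$ again has $n$ copies $b_1,\dots,b_n$, which share the system $A$, but different registers no longer commute. Let $\fF_n$ be the C$^*$-algebra generated by these copies, and let $E_x:\fF_n\to\ml(A\tB)$ average out all registers except the $x$th. Appendix~A gives the explicit construction.

\begin{lemma}[Free convex split]\label{split}
Let $e\ge0$ be an operator on $A\tB$ with $E(e)=I$, and put $\lambda=\|e\|$ and $\kappa=\|E(e^2)\|$. If $n\ge49\lambda\kappa$, there are positive operators $M_1,\dots,M_n\in\fF_n$ such that
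\begin{equation}\label{exact}
\sum_{x\in[n]}M_x=I\qquad\text{and}\qquad E_x(M_x)=\frac en\quad\forall\,x .
\end{equation}
\end{lemma}

\noindent{\it Remark.} With registers in tensor position, \eqref{exact} can fail for every $n$. If $e$ annihilates a product vector $\alpha\otimes v$, the second condition forces each $M_x$ to annihilate $\alpha\otimes v^{\otimes n}$, contradicting the first.

The solution has the form $M_x=(e_x+e_xW_xe_x)/n$. Here $W_x$ is an explicit series in $e_1,\dots,e_n$ whose coefficients depend only on $n$. The corrections $e_xW_xe_x$ are invisible from register $x$, and together they cancel the fluctuation of $\sum_xe_x$.\\

\noindent\textbf{Application - Channel Simulation under LOSE:} Free registers can be approximated inside $\phi^{\otimes m}$, by rotating the first copy with unitaries that preserve $\sigma^{\otimes m}$. Increasing $m$ improves the approximation without changing the number of messages.

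\begin{theorem}\label{upper}
For every channel $\mN$ and every $\eps>0$,
\begin{equation}\label{ub}
\cost^\eps(\mN)\le\inf_\sigma\log(\lambda_\sigma\kappa_\sigma)+6\le 2I_{\max}(\mN)+6 .
\end{equation}
The same bounds hold for $\costc^0(\mN)$. If $J$ is invertible, they also hold for $\cost^0(\mN)$.
\end{theorem}

Theorem~\ref{upper} leaves the whole error available for smoothing. It also applies to errors that decay arbitrarily fast with the block length.

\begin{corollary}\label{cor}
For every channel $\mN$ and every $\eps>0$,
\begin{equation}\label{same}
I^\eps_{\max}(\mN)\le\cost^\eps(\mN)\le2I^\eps_{\max}(\mN)+6 .
\end{equation}
Moreover, for every block length $l$,
\begin{equation}\label{rate}
\cost^\eps(\mN^{\otimes l})\le l\big(I_{\max}(\mN)+\hat I_2(\mN)\big)+8 .
\end{equation}
\end{corollary}

By~\eqref{same}, a no-signalling protocol with $n$ messages and error at most $\eps>0$ can be replaced by an entanglement-assisted one with at most $64n^2$ messages and the same $\eps$. By~\eqref{rate}, the reliability function of~\cite{LY} is infinite at all rates above $I_{\max}+\hat I_2$. In~\cite{LY} this was observed for rates of at least $2\log\min\{|A|,|B|\}$.\\

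\noindent\textbf{Optimal Universal Bounds:} The factor two in~\eqref{ub} cannot be lowered by any one-way protocol. Below, $\log(1/0)=\infty$.

\begin{theorem}\label{lower}
For every integer $d\ge64$ there is a channel $\mN$ with $|B|=d$ and $I_{\max}(\mN)\le\log d+1$ such that, for all $\eps\in[0,\frac12]$,
\begin{equation}\label{lb}
\costc^\eps(\mN)\ge\log d+\min\Big\{\log d,\log\frac1\eps\Big\}-16 .
\end{equation}
\end{theorem}

For these channels and $\eps\le1/d$, teleporting the output is optimal to within $16$ bits, although no-signalling correlations need only about half as much communication.

The best universal bound in terms of the max-information is the function
\begin{equation}
U(k,\eps)\eqdef\sup\big\{\cost^\eps(\mN):I_{\max}(\mN)\le k\big\},
\end{equation}
where the supremum includes all finite input and output dimensions. Define $U_{\rm c}$ in the same way from $\costc$.

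\begin{theorem}\label{optimal}
For all $k\ge0$ and $\eps\in(0,\frac12]$,
\begin{equation}\label{opt}
-20\le U(k,\eps)-k-\min\Big\{k,\log\frac1\eps\Big\}\le6 .
\end{equation}
The same holds for $U_{\rm c}$ and all $\eps\in[0,\frac12]$. In contrast, $U(2,0)=\infty$.
\end{theorem}

The last statement explains why the zero-error part of Theorem~\ref{upper} needs a hypothesis. There are channels that cost at most $10$ bits at every positive error, yet whose exact cost with finite-dimensional entanglement is arbitrarily large. The obstruction is entanglement spread~\cite{BDH}, and the role of commuting operators parallels their role in perfect embezzlement~\cite{CLP}.\\

\noindent\textbf{Conclusions:} With free registers, the convex split becomes an exact identity. This bounds the one-way cost of channel simulation independently of the dimensions and of the positive error allowed. Together with the converse, it shows that the worst-case single-shot gap between entanglement and no-signalling assistance is quadratic in the number of messages.

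Several questions remain. Our converse concerns one channel use, and we do not know whether the factor two persists for the regularized cost. We have not estimated the entanglement needed for a given error, and the additive constants are not optimized. Finally, Alice need not retain the channel's environment in our protocol, so Theorem~\ref{upper} makes no claim about state splitting.

\onecolumngrid

\section*{\Large Appendix}

\section*{A. Preliminaries}

\noindent{\it Protocols:} An $n$-message protocol consists of unital C$^*$-algebras $\mathfrak A$ and $\mathfrak B$, a state $\psi$ on $\mathfrak A\otimes_{\max}\mathfrak B$, a POVM $\{M_x\}_{x\in[n]}\subset\ml(A)\otimes\mathfrak A$, and unital completely positive maps $\pi_x:\ml(B)\to\mathfrak B$. The maps $\pi_x$ are Bob's decoders in the Heisenberg picture. The protocol implements the channel $\mM$ given by
\begin{equation}\label{protocol}
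\tr[O\,\mM(\rho)]=\sum_{x\in[n]}(\rho\otimes\psi)\big(M_x\otimes\pi_x(O)\big).
\end{equation}
All such protocols are allowed in $\costc^\eps$. In $\cost^\eps$ both algebras must be finite-dimensional.\\

\noindent{\it Free Registers:} A word $w=x_1\cdots x_k$ over $[n]$ is \emph{reduced} if adjacent letters differ. All words below are reduced. Let $\mH=\tB\otimes B$, and let $\mH_1^\circ,\dots,\mH_n^\circ$ be copies of the orthogonal complement of $\phi$ in $\mH$. The free product space is
\begin{equation}
\mF\eqdef\mathbb C\Omega\oplus\bigoplus_{k\ge1}\ \bigoplus_{w=x_1\cdots x_k}\mH^\circ_{x_1}\otimes\cdots\otimes\mH^\circ_{x_k}.
\end{equation}
Let $Q_x$ project onto the summands whose word begins with $x$, and let $P_x=I-Q_x$. We identify $\mH\otimes P_x\mF$ with $\mF$ by sending $\phi\otimes f$ to $f$, and by sending $h\otimes f$, for $h\perp\phi$, to the same tensor with $h$ placed in $\mH_x^\circ$. For $b\in\ml(A\tB)$, the operator $b_x$ on $A\otimes\mF$ acts as $b$ on $A\otimes\mH$ under this identification. The C$^*$-algebra generated by all $b_x$ is $\fF_n$. By construction,
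\begin{equation}\label{pbp}
Q_xQ_y=0\quad(x\ne y),\qquad P_xb_xP_x=E(b)P_x .
\end{equation}

Call $b$ \emph{centered} if $E(b)=0$. In that case $b_x$ maps the summand of a word $w$ that does not begin with $x$ into the summand of $xw$. A \emph{centered product} is an operator $b^1_{x_1}\cdots b^k_{x_k}$ with $k\ge1$, a reduced word, and centered factors. Centered products and $\ml(A)$ span a dense subspace of $\fF_n$. Every centered product has zero expectation in $\Omega$.

Define $E_x(M)$ as the compression of $M$ to $A\otimes(\mathbb C\Omega\oplus\mH_x^\circ)\cong A\otimes\mH$. This subspace reduces every $b_x$, so $E_x(b_xMb'_x)=bE_x(M)b'$. The rule above shows that $E_x$ vanishes on a centered product unless its word is the single letter $x$. Hence $E_x$ is a unital positive map from $\fF_n$ to $\ml(A\tB)$.

We also use the full unital free product $\fC_n$ of $n$ copies of $\ml(B)\cong\ml(\tB)$. Any $n$ unital representations of $\ml(B)$ on one Hilbert space extend to a representation of $\fC_n$. In particular, $\fF_n$ is a quotient of $\ml(A)\otimes\fC_n$.\\

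\noindent{\it Quoted Results:} The converse uses three known facts.
\begin{enumerate}
\item[(R1)] Any $n$ unital completely positive maps from $\ml(B)$ to a unital C$^*$-algebra have a common unital completely positive extension to $\fC_n$~\cite{Boca}.
\item[(R2)] Let $g_1^{(m)},\dots,g_d^{(m)}$ be independent $m\times m$ matrices with i.i.d.\ centered complex Gaussian entries of variance $1/m$. Almost surely, the normalized trace of every $*$-polynomial in them converges to the vacuum expectation of the same polynomial in $g_i\eqdef u_i+v_i^\dagger$. Here $u_1,\dots,u_d,v_1,\dots,v_d$ are the creation operators on the full Fock space over $\mathbb C^{2d}$~\cite{Voi,HP}. They satisfy $u_i^\dagger u_j=v_i^\dagger v_j=\delta_{ij}$ and $u_i^\dagger v_j=0$, and their adjoints annihilate the vacuum.
\item[(R3)] For fixed $d>1$, the extreme singular values of a $dm\times m$ matrix with i.i.d.\ centered complex Gaussian entries of variance $1/(dm)$ converge almost surely to $1\pm d^{-1/2}$~\cite{BY}.
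\end{enumerate}

\section*{B. Free Convex Split Lemma: Proofs and Additional Comments}

\noindent\textbf{Lemma~\ref{split}.} {\it Let $e\ge0$, $E(e)=I$, $\lambda=\|e\|$, $\kappa=\|E(e^2)\|$ and $n\ge49\lambda\kappa$. There is a POVM $\{M_x\}\subset\fF_n$ with $E_x(M_x)=e/n$ for all $x$.}

\begin{proof}
Put $a\eqdef e-I$. Then $a$ is centered, $\|a\|\le\lambda$, and $0\le E(a^2)=E(e^2)-I$. Together with $e^2\le\lambda e$, this gives $1\le\kappa\le\lambda$. For a word $w=x_1\cdots x_k$ write $a_w\eqdef a_{x_1}\cdots a_{x_k}$.

\medskip
\noindent{\it The coefficients:} Define real numbers $c(w)$ recursively by
\begin{equation}\label{rec}
c(x_1\cdots x_k)\eqdef
\begin{cases}
-\dfrac1{n-1}&k=1,\\[3mm]
-\dfrac{c(x_2\cdots x_k)+c(x_1\cdots x_{k-1})}{n-2}&k\ge2,\ x_1\ne x_k,\\[3mm]
-\dfrac{c(x_2\cdots x_{k-1})}{n-1}&k\ge3,\ x_1=x_k .
\end{cases}
\end{equation}
They are invariant under reversing the word and under permuting the alphabet. Let $\nu_k^2\eqdef\sum_{|w|=k}c(w)^2$ and $\nu_0\eqdef0$. Then $\nu_1=\sqrt n/(n-1)$. A nonempty word has at most $n-1$ extensions by one letter on a given side, and at most $n-1$ extensions by the same letter on both sides. So for $k\ge2$,
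\begin{equation}
\nu_k^2\le\frac{4(n-1)}{(n-2)^2}\,\nu_{k-1}^2+\frac1{n-1}\,\nu_{k-2}^2 .
\end{equation}
Put $\beta_k\eqdef\kappa^{k/2}\nu_k$. Since $n\ge49\kappa^2\ge49$, we get $\beta_k^2\le\frac18\beta_{k-1}^2+\frac1{32}\beta_{k-2}^2$. By induction,
\begin{equation}\label{beta}
\beta_k\le2^{1-k}\beta_1,\qquad\beta_1=\frac{\sqrt{\kappa n}}{n-1}.
\end{equation}
Define the Hermitian operators
\begin{equation}
W_{x,k}\eqdef\sum_{\substack{w=x_1\cdots x_k\\x_1\ne x,\ x_k\ne x}}c(w)\,a_w .
\end{equation}

\medskip
\noindent{\it Norm estimates:} We use the decomposition behind Haagerup-type inequalities for free products~\cite{Haa,RX}. By~\eqref{pbp},
\begin{equation}\label{dec}
a_y=\ell_y+\ell_y^\dagger+h_y,\qquad\ell_y\eqdef Q_ya_yP_y,\qquad h_y\eqdef Q_ya_yQ_y ,
\end{equation}
where $\ell_y^\dagger\ell_y=E(a^2)P_y\le\kappa I$ and $\|h_y\|\le\lambda$. For $y\ne z$, the products $\ell_y^\dagger\ell_z$, $\ell_y^\dagger h_z$, $h_y\ell_z$ and $h_yh_z$ vanish. Therefore
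\begin{equation}\label{expand}
a_w=\sum_{r=0}^k\ell_{x_1}\cdots\ell_{x_r}\ell^\dagger_{x_{r+1}}\cdots\ell^\dagger_{x_k}
+\sum_{r=1}^k\ell_{x_1}\cdots\ell_{x_{r-1}}h_{x_r}\ell^\dagger_{x_{r+1}}\cdots\ell^\dagger_{x_k}.
\end{equation}
Let $L_r$ be the row operator with entries $\ell_{x_1}\cdots\ell_{x_r}$, indexed by the words of length $r$, and let $L_0=I$. The range of each entry lies in the summands that begin with its word. These ranges are mutually orthogonal, so $\|L_r\|\le\kappa^{r/2}$.

Inserting~\eqref{expand} splits $W_{x,k}$ into $2k+1$ terms of two kinds.
\begin{itemize}
\item There are $k+1$ terms $L_rCL_{k-r}^\dagger$, where $C$ is a scalar matrix containing each $c(w)$ at most once. Its Hilbert--Schmidt norm is at most $\nu_k$, so the term has norm at most $\beta_k$.
\item There are $k$ terms $L_{r-1}\big(\sum_yC_y\otimes h_y\big)L_{k-r}^\dagger$, where $C_y$ contains only coefficients of words with $x_r=y$. Permutation invariance of $c$ gives $\|C_y\|\le\nu_k/\sqrt n$. The $h_y$ have orthogonal supports, so the term has norm at most $\beta_k\lambda/\sqrt{\kappa n}$.
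\end{itemize}
By~\eqref{beta}, the series $W_x\eqdef\sum_{k\ge1}W_{x,k}$ converges absolutely in $\fF_n$. Set
\begin{equation}
M_x\eqdef\frac1n\big(e_x+e_xW_xe_x\big)=\frac1n\,e_x^{1/2}\big(I+e_x^{1/2}W_xe_x^{1/2}\big)e_x^{1/2}.
\end{equation}

\medskip
\noindent{\it Positivity:} We have $\|e_x^{1/2}\|=\sqrt\lambda$, whereas $\|e_x^{1/2}P_x\|=1$ by~\eqref{pbp}. No word in $W_{x,k}$ begins or ends with $x$. Hence each of the $2k+1$ terms is unchanged by multiplication with $P_x$ on the left, except the one made only of factors $\ell^\dagger$. Likewise, each is unchanged by $P_x$ on the right, except the one made only of factors $\ell$. After multiplication by $e_x^{1/2}$ on both sides, only these two terms gain a factor $\sqrt\lambda$ in our estimate, and each gains it once. Thus
\begin{align}
\big\|e_x^{1/2}W_xe_x^{1/2}\big\|
&\le\sum_{k\ge1}2^{1-k}\beta_1\Big(2\sqrt\lambda+k-1+\frac{k\lambda}{\sqrt{\kappa n}}\Big)\nonumber\\
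&=\frac{(4\sqrt\lambda+2)\sqrt{\kappa n}+4\lambda}{n-1}
\le\Big(\frac67+\frac4{49}\Big)\frac n{n-1}\le\frac{46}{48}.
\end{align}
So $M_x\ge0$.

\medskip
\noindent{\it The two identities:} The one-letter word $x$ does not occur in $W_x$. Hence $E_x(W_x)=0$ and $E_x(M_x)=e/n$. Next,
\begin{equation}
n\sum_xM_x-nI=\sum_x\big(a_x+W_x+a_xW_x+W_xa_x+a_xW_xa_x\big).
\end{equation}
Every word on the right is reduced, and absolute convergence lets us collect terms by length. The coefficient of $a_w$, for $w=x_1\cdots x_k$, is
\begin{equation}
\begin{cases}
1+(n-1)c(w)&k=1,\\
(n-2)c(w)+c(x_2\cdots x_k)+c(x_1\cdots x_{k-1})&k\ge2,\ x_1\ne x_k,\\
(n-1)c(w)+c(x_2\cdots x_{k-1})&k\ge3,\ x_1=x_k .
\end{cases}
\end{equation}
All three vanish by~\eqref{rec}, so $\sum_xM_x=I$.
\end{proof}

With fewer registers, a first-order correction gives an approximate version. We need it for Theorem~\ref{optimal}.

\begin{lemma}\label{approx}
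Let $e$ be as in Lemma~\ref{split} and let $n\ge\lambda$. There is a POVM $\{M_x\}\subset\fF_n$ with $E_x(M_x)\ge(1+\lambda/n)^{-2}\,e/n$ for all $x$.
\end{lemma}

\begin{proof}
Let $\Delta\eqdef\frac1n\sum_ya_y$. By~\eqref{dec} and orthogonality of ranges, $\|\Delta\|\le2\sqrt{\kappa/n}+\lambda/n\le3$. Put
\begin{equation}
K\eqdef I-\frac\Delta2,\qquad K_x\eqdef K+\frac{a_x}{2n}=I-\frac1{2n}\sum_{y\ne x}a_y .
\end{equation}
Since $(1+t)(1-t/2)^2=1-t^2(3-t)/4\le1$ for $t\le3$, we have $\frac1n\sum_xKe_xK\le I$. Since $a_x$ commutes with $e_x$, we also have $\frac1n\sum_xa_xe_xa_x\le\lambda^2(I+\Delta)\le4\lambda^2I$. The triangle inequality for the column with entries $n^{-1/2}e_x^{1/2}K_x$ gives
\begin{equation}
\frac1n\sum_xK_xe_xK_x\le\Big(1+\frac\lambda n\Big)^2I .
\end{equation}
Moreover $E_x(K_x-I)=0$, so $E_x(K_xe_xK_x)=e+E_x\big((K_x-I)e_x(K_x-I)\big)\ge e$. Take the operators $(1+\lambda/n)^{-2}K_xe_xK_x/n$ and add their deficit from $I$ to the first one.
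\end{proof}

\section*{C. Application: Channel Simulation under LOSE}

We first realize free registers as a limit of finite ones. For $b\in\ml(\tB)$, we also write $b_x$ for its $x$th copy in $\fC_n$. Let $\varphi$ be the state on $\fC_n$ given by the vector $\Omega\in\mF$. It is the unique state that vanishes on all centered products. The next lemma is a variant of Voiculescu's asymptotic freeness~\cite{Voi}; see~\cite{BG,HI} for block-matrix and non-tracial results of this kind. We prove it by the standard Schwinger--Dyson method.

\begin{lemma}\label{model}
For each $m$ there are unitaries $U_1,\dots,U_n$ on $\tB^{\otimes m}$, commuting with $\sigma^{\otimes m}$, with the following property. The representations $\theta_m$ of $\fC_n$ defined by $\theta_m(b_x)=U_x(b\otimes I^{\otimes(m-1)})U_x^\dagger$ satisfy
\begin{equation}
\lim_{m\to\infty}\tr\big[\sigma^{\otimes m}\theta_m(Z)\big]=\varphi(Z)\qquad\forall\,Z\in\fC_n .
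\end{equation}
\end{lemma}

\begin{proof}
A type $t=(t_i)_i$ records how often each eigenvector of $\sigma$ occurs in a basis string of length $m$. Let $\Pi_t$ project onto the strings of type $t$, let $D_t$ be its rank, and put $\ntr_tZ\eqdef\tr[\Pi_tZ]/D_t$. Draw the $U_x$ independently from the Haar measure on the unitaries that commute with every $\Pi_t$. We suppress $\theta_m$ from the notation.

Call a sequence of types \emph{typical} if $t_i/m\to s_i$ for all $i$. Along such a sequence $D_t\to\infty$. We claim that
\begin{equation}\label{claim}
\mathbb E\,|\ntr_tZ|^2\longrightarrow0
\end{equation}
for every centered product $Z=b^1_{x_1}\cdots b^k_{x_k}$ and every typical sequence. We use induction on $k$, noting that all the normalized traces involved are uniformly bounded. For $k=1$, we have $\ntr_tZ=\sum_ib^1_{ii}t_i/m\to0$.

Suppose $k\ge3$ and $x_1=x_k$. We have $\Pi_t(|i\ra\la j|)_{x_1}=(|i\ra\la j|)_{x_1}\Pi_{t'}$, where $t'$ is obtained from $t$ by changing one symbol $i$ to $j$. Cyclicity of the trace gives
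\begin{equation}
\ntr_tZ=\sum_{i,j}b^1_{ij}\,\frac{D_{t'}}{D_t}\,\ntr_{t'}\Big[b^2_{x_2}\cdots b^{k-1}_{x_{k-1}}\big(b^k|i\ra\la j|\big)_{x_k}\Big].
\end{equation}
The ratios $D_{t'}/D_t$ are bounded, and each $t'$ is typical. Splitting $b^k|i\ra\la j|$ into a centered operator and a scalar leaves centered products of lengths $k-1$ and $k-2$. The induction hypothesis applies to both.

Suppose instead $k\ge2$ and $x_1\ne x_k$, and put $x=x_1$. For a matrix $G=\Pi_tG\Pi_t$, let $\partial_G$ be the derivation that sends $b_x$ to $[G,b_x]$ and annihilates the other registers. For Hermitian $G$, the Haar measure is invariant under $U_x\mapsto e^{irG}U_x$. Hence $\mathbb E\,\partial_Gf=0$ for every polynomial $f$ in the matrix entries of the operators $b_y$. By linearity this holds for all $G=\Pi_tG\Pi_t$. Apply it to $f=\tr[G^\dagger Z]\ntr_tZ^\dagger$, sum over the matrix units $G$ of the block $t$, and divide by $D_t^2$. Using
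\begin{equation}
\sum_G\tr[G^\dagger YGY']=D_t^2\,\ntr_tY\,\ntr_tY',\qquad\sum_G\tr[G^\dagger Z]\,G=\Pi_tZ\Pi_t ,
\end{equation}
we obtain
\begin{equation}
\mathbb E\Big[\overline{\ntr_tZ}\sum_{i:\,x_i=x}\big(\ntr_tZ_{<i}\,\ntr_tZ_{\ge i}-\ntr_tZ_{\le i}\,\ntr_tZ_{>i}\big)\Big]=O(D_t^{-2}).
\end{equation}
Here $Z_{<i}$ is the product of the first $i-1$ factors, and similarly for the other subscripts. The first term with $i=1$ contributes $\mathbb E|\ntr_tZ|^2$. Since $x_k\ne x$, every other term contains the trace of a shorter centered product and tends to zero. This proves~\eqref{claim}.

Now $\tr[\sigma^{\otimes m}Z]$ is the average of $\ntr_tZ$ over the type of $m$ independent samples from $(s_i)_i$. By~\eqref{claim} and the law of large numbers, it tends to $0=\varphi(Z)$ in probability. The identity and countably many centered products span a dense subspace of $\fC_n$. A diagonal choice of the unitaries therefore gives convergence on all of $\fC_n$.
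\end{proof}

\begin{lemma}\label{realize}
Let $\{M_x\}\subset\fF_n$ be a POVM, and let $\mM$ be the map with Choi matrix $\sigma^{1/2}\big(\sum_xE_x(M_x)\big)^T\sigma^{1/2}$. Then $\mM$ is a limit of channels implemented by finite-dimensional $n$-message protocols. It is also implemented exactly by a commuting-operator $n$-message protocol.
\end{lemma}

\begin{proof}
First lift the POVM to $\ml(A)\otimes\fC_n$. To do so, choose positive preimages $M'_x$ and let $G=\max\{\sum_xM'_x,I\}$, defined by functional calculus. Take the operators $G^{-1/2}M'_xG^{-1/2}$ and add their deficit from $I$ to the first one. The result is a POVM $\{\tilde M_x\}$ whose image in $\fF_n$ is $\{M_x\}$.

With the unitaries of Lemma~\ref{model}, consider the following protocol.
\begin{enumerate}
\item Alice and Bob share $\phi^{\otimes m}$.
\item Alice measures $\{(\mathrm{id}\otimes\theta_m)(\tilde M_x)\}$ on $A\tB^{\otimes m}$ and sends the outcome $x$.
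\item Bob applies $U_x^T$ to $B^{\otimes m}$ and outputs the first system.
\end{enumerate}
For $O\in\ml(B)$, let $\hat O\eqdef\sigma^{1/2}O^T\sigma^{-1/2}\in\ml(\tB)$, so that $O|\phi\ra=\hat O|\phi\ra$. Because $U_x$ commutes with $\sigma^{\otimes m}$, Bob's operator $\overline{U_x}(O\otimes I)U_x^T$ acts on $|\phi\ra^{\otimes m}$ in the same way as Alice's operator $\theta_m(\hat O_x)$. On input $\rho$, the expectation of $O$ in Bob's output is therefore
\begin{equation}
\sum_x\tr\Big[(\rho\otimes\sigma^{\otimes m})\,(\mathrm{id}\otimes\theta_m)(\tilde M_x\hat O_x)\Big]
\ \longrightarrow\ \sum_x\tr\big[\rho\,\la\Omega|M_x\hat O_x|\Omega\ra\big].
\end{equation}
Both $\Omega$ and $\hat O_x\Omega$ lie in $\mathbb C\Omega\oplus\mH_x^\circ$. So the limit equals $\sum_x\tr[\rho\,\la\phi|E_x(M_x)\otimes O|\phi\ra]=\tr[O\,\mM(\rho)]$.

Each of these protocols can be written in the form~\eqref{protocol} with $\mathfrak A=\mathfrak B=\fC_n$, the fixed POVM $\{\tilde M_x\}$, and the canonical inclusions as decoders. Only the state $\psi_m$ depends on $m$. A weak-$*$ cluster point of these states implements $\mM$ exactly.
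\end{proof}

\subsection*{Proof of Theorem~\ref{upper}}

\noindent\textbf{Theorem.} {\it The bound $\inf_\sigma\log(\lambda_\sigma\kappa_\sigma)+6\le2I_{\max}(\mN)+6$ applies to $\cost^\eps(\mN)$ for all $\eps>0$, to $\costc^0(\mN)$, and, when $J$ is invertible, to $\cost^0(\mN)$.}

\begin{proof}
Fix an invertible $\sigma$, define $e$ by~\eqref{edef}, and let $n\eqdef\lfloor49\lambda_\sigma\kappa_\sigma\rfloor+1\le50\lambda_\sigma\kappa_\sigma$. Lemma~\ref{split} gives a POVM with $\sum_xE_x(M_x)=e$, for which the map in Lemma~\ref{realize} is $\mN$. Hence $\cost^\eps(\mN)$, for $\eps>0$, and $\costc^0(\mN)$ are at most $\log n\le\log(\lambda_\sigma\kappa_\sigma)+6$.

Suppose that $J$ is invertible. Let $\mathfrak S$ be the set of Choi matrices implemented by finite-dimensional $n$-message protocols. It is convex, since the shared state can include shared randomness. Work in the affine space of Hermitian matrices $J'$ with $\tr_BJ'=I$. Every $J'$ sufficiently close to $J$ is positive, and its parameters~\eqref{lk} satisfy $49\lambda'_\sigma\kappa'_\sigma\le n$. By Lemmas~\ref{split} and~\ref{realize}, every such $J'$ lies in the closure of $\mathfrak S$. In finite dimensions, a convex set and its closure have the same interior. Thus $J\in\mathfrak S$.

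Taking the infimum over $\sigma$ and using $\kappa_\sigma\le\lambda_\sigma$ finishes the proof.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
In~\eqref{protocol} we have $M_x\le I$. So the Choi matrix of the $x$th summand is at most $I\otimes\sigma_x$, where $\sigma_x$ is the state $O\mapsto\psi(\pi_x(O))$. Summing over $x$ gives $I_{\max}(\mM)\le\log n$, which is the known lower bound in~\eqref{same}.

For the upper bound, let $\mM$ attain $I^\eps_{\max}(\mN)$. For $q\in(0,1)$, the channel $(1-q)\mM+q\mN$ is within $(1-q)\eps$ of $\mN$. Simulate it with error $q\eps$ using Theorem~\ref{upper}. Then let $q\to0$, using the convexity of $2^{I_{\max}}$.

For~\eqref{rate}, take invertible states $\sigma,\sigma'$ and apply Theorem~\ref{upper} to $\mN^{\otimes l}$ with the state $\frac12(\sigma^{\otimes l}+\sigma'^{\otimes l})$. The two parameters in~\eqref{lk} are then at most $2\lambda_\sigma^l$ and $2\kappa_{\sigma'}^l$. Optimize over $\sigma$ and $\sigma'$ separately.
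\end{proof}

\section*{D. Optimal Universal Bounds}

\subsection*{Proof of Theorem~\ref{lower}}

\noindent\textbf{Theorem.} {\it For every integer $d\ge64$ there is a channel with $|B|=d$ and $I_{\max}\le\log d+1$ such that every commuting-operator protocol with error at most $\eps\in[0,\frac12]$ has $n\ge2^{-16}d\min\{d,1/\eps\}$ messages.}

\medskip
We build an observable $Y$ from Bob's decoders. Its expectation is small because the reference system and Bob are uncorrelated before the message arrives. If there are few messages, however, conditioning on the message shows that its expectation is large.

\begin{proof}
Throughout, $\delta\eqdef d^{-1/2}\le\frac18$.

\medskip
\noindent{\it The channels:} Take the Gaussian matrices of (R2), acting on $R=\mathbb C^m$, and define
\begin{equation}
V_m\eqdef\delta\sum_{i\in[d]}g^{(m)}_i\otimes|i\ra^B,\qquad
F_m\eqdef\tr_B\big[V_mV_m^\dagger\big]=\frac1d\sum_ig_i^{(m)}g_i^{(m)\dagger}.
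\end{equation}
Fix a realization for which (R2) holds, and for which (R3) holds both for $V_m$ and for $\delta\sum_ig_i^{(m)\dagger}\otimes|i\ra$. For large $m$, the matrix
\begin{equation}
J_m\eqdef F_m^{-1/2}V_mV_m^\dagger F_m^{-1/2}
\end{equation}
is the Choi matrix of a channel $\mN_m$ with input dimension $m$. Also $\limsup_m\|J_m\|\le(1+\delta)^2/(1-\delta)^2<2$. Hence $I_{\max}(\mN_m)\le\log(2d)$ for large $m$.

We show that $\mN_m$ has the required property for all large $m$. Otherwise, along a subsequence there are protocols for $\mN_m$ with a fixed number $n$ of messages and errors at most $\eps_m\to\eps\in[0,\frac12]$, where
\begin{equation}\label{contra}
n\le2^{-16}d\,z,\qquad z\eqdef\min\{d,1/\eps\}.
\end{equation}

\medskip
\noindent{\it Passing to the limit:} Run the $m$th protocol on the pure state of $RA$ proportional to $(F_m^{1/2}\otimes I)\sum_j|jj\ra$. The ideal output is proportional to $V_mV_m^\dagger$. Let $p_m$ be its support projection. For large $m$ we have $p_m=f(V_mV_m^\dagger)$, where $f(t)=\min\{2t,1\}$.

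Let $\omega_x^{(m)}$ be the unnormalized joint state of $R$ and Bob's algebra when the message is $x$, before decoding. By (R1), we can pull it back to $\ml(R)\otimes\fC_n$, so that the decoders $\pi_x$ become the canonical inclusions. Then
\begin{equation}
\sum_x\omega_x^{(m)}=\frac{\tr[F_m\,\cdot\,]}{\tr F_m}\otimes\omega^{(m)},\qquad
\sum_x\omega_x^{(m)}\big((\mathrm{id}\otimes\pi_x)(I-p_m)\big)\le\eps_m ,
\end{equation}
where $\omega^{(m)}$ is Bob's marginal.

Evaluate these functionals on $*$-polynomials in the $g_i^{(m)}$ with coefficients in $\fC_n$. The matrices $g_i^{(m)}$ are uniformly bounded, so we can take limits along an ultrafilter. By (R2), we obtain positive functionals $\omega_x$ on such polynomials and a state $\omega$ on $\fC_n$ with
\begin{equation}\label{ns}
\sum_x\omega_x=\tau(F\,\cdot\,)\otimes\omega,\qquad F\eqdef\frac1d\sum_ig_ig_i^\dagger .
\end{equation}
Here $\tau$ is the vacuum state, which is a trace on polynomials in the $g_i$. In the rest of this proof, $\mF$ denotes the full Fock space of (R2) and $\Omega$ its vacuum.

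Let $(\mathcal K,\zeta)$ be the GNS representation of $\omega$, and let $\mathfrak M$ be the C$^*$-algebra on $\mF\otimes\mathcal K$ generated by the $g_i$ and $\fC_n$. The column $\delta\sum_ig_i^\dagger\otimes|i\ra$ is the sum of an isometry and an operator of norm $\delta$, so $\|F\|\le(1+\delta)^2$. Since $\tau$ is a trace, \eqref{ns} gives $\omega_x\le(1+\delta)^2\,\tau\otimes\omega$. A positive functional dominated by a multiple of a vector state is given by a vector in the same representation. Thus $\omega_x=\la\xi_x|\cdot|\xi_x\ra$ for some $\xi_x\in\mF\otimes\mathcal K$, and
\begin{equation}\label{dom}
\sum_x\|\xi_x\|^2=1,\qquad\|Z\xi_x\|\le(1+\delta)\,\|Z(\Omega\otimes\zeta)\|\quad\forall\,Z\in\mathfrak M .
\end{equation}

\medskip
\noindent{\it The support condition:} For a fixed $x$, the representation $\pi_x$ identifies $\mathcal K$ with $B\otimes\mathcal K_x$. Write $\ntr_B\eqdef\frac1d\tr_B$ for the normalized partial trace in this identification. Define maps from $\mF\otimes\mathcal K_x$ to $\mF\otimes\mathcal K$ by
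\begin{equation}
V_+\eqdef\delta\sum_iu_i\otimes|i\ra,\qquad V_-\eqdef\delta\sum_iv_i^\dagger\otimes|i\ra,\qquad V\eqdef V_++V_- .
\end{equation}
We suppress their dependence on $x$. They satisfy
\begin{equation}\label{vv}
\|V_-\|\le\delta,\qquad V_+^\dagger CV_+=\ntr_BC\quad\text{for every bounded }C\text{ on }\mathcal K .
\end{equation}
In particular $V_+$ is an isometry, and $(1-\delta)^2I\le V^\dagger V\le(1+\delta)^2I$. So $p_x\eqdef f(VV^\dagger)\in\mathfrak M$ is the projection onto the range of $V$. Approximating $f$ uniformly by polynomials gives $\sum_x\|(I-p_x)\xi_x\|^2\le\eps$.

Decompose $\xi_x$ orthogonally as
\begin{equation}
\xi_x=V_+\eta_x+r_x,\qquad\eta_x\eqdef V_+^\dagger\xi_x .
\end{equation}
We can write $p_x\xi_x=V\eta'$ with $\|\eta'\|\le\|\xi_x\|/(1-\delta)$. Therefore $\|r_x\|\le\|\xi_x-V_+\eta'\|\le2\delta\|\xi_x\|+\|(I-p_x)\xi_x\|$, and
\begin{equation}\label{gamma}
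\Big(\sum_x\|r_x\|^2\Big)^{1/2}\le\gamma\eqdef2\delta+\sqrt\eps\le\frac3{\sqrt z}.
\end{equation}

We also record a crude bound. We have $p_x\le VV^\dagger/(1-\delta)^2$ and $\|V^\dagger(\Omega\otimes\zeta)\|=\delta$. With~\eqref{dom}, this gives $\frac12\le\sum_x\|p_x\xi_x\|^2\le(9/7)^2n/d$, so $n\ge d/4$. By~\eqref{contra}, $z\ge2^{14}$, and hence $\gamma\le\frac1{32}$.

\medskip
\noindent{\it The observable:} Introduce $B'=\mathbb C^d$ and define, on $B'\otimes\mathcal K$,
\begin{equation}
\Phi_x\eqdef\frac1d\sum_{j,l}|j\ra\la l|\otimes\pi_x(|j\ra\la l|),\qquad S\eqdef\sum_x\Phi_x,\qquad T\eqdef S(I+S)^{-1}.
\end{equation}
The sum $S$ is familiar from port-based teleportation~\cite{IH}, and a test of the form $T$ appears in Wilde's converse for convex splitting~\cite{Wilde}. Each $\Phi_x$ is a projection with $\tr_{B'}\Phi_x=I/d$. The function $t/(1+t)$ is operator monotone, so
\begin{equation}\label{T}
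\tfrac12\Phi_x\le T\le I,\qquad T\le S,\qquad T^2\le\tfrac14S,\qquad\tr_{B'}S=\frac nd\,I .
\end{equation}
Let $T_{jl}$ be the blocks of $T$ with respect to $B'$, and set
\begin{equation}
Y\eqdef\sum_{j,l}\big(g_jg_l^\dagger-\delta_{jl}\big)\otimes T_{jl}\in\mathfrak M .
\end{equation}
We have $g_jg_l^\dagger-\delta_{jl}=u_ju_l^\dagger+u_jv_l+v_j^\dagger u_l^\dagger$. It follows that $\tau\big(F(g_jg_l^\dagger-\delta_{jl})\big)=\delta_{jl}/d$. By~\eqref{ns} and~\eqref{T},
\begin{equation}\label{small}
\sum_x\la\xi_x|Y\xi_x\ra=\frac1d\,\omega(\tr_{B'}T)\le\frac n{d^2}.
\end{equation}
The same expansion gives
\begin{equation}\label{Ydec}
Y=Y_0+X+X^\dagger,\qquad Y_0\eqdef\sum_{j,l}u_ju_l^\dagger\otimes T_{jl},\qquad X\eqdef\sum_{j,l}u_jv_l\otimes T_{jl}.
\end{equation}
The map $|j\ra\la l|\mapsto u_ju_l^\dagger$ is a $*$-homomorphism. So $T\ge\frac12\Phi_x$ implies $Y_0\ge\frac12V_+V_+^\dagger$ for every $x$. By~\eqref{gamma},
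\begin{equation}\label{large}
\sum_x\la\xi_x|Y_0\xi_x\ra\ge\frac{1-\gamma^2}2 .
\end{equation}
Finally, $X^\dagger X=\tr_{B'}T^2$, so
\begin{equation}\label{X}
\|X\|\le\tfrac12\delta\sqrt n .
\end{equation}
We now show that the expectations of $X$ in the vectors $\xi_x$ are smaller than this norm bound by a factor of order $\gamma$.

\medskip
\noindent{\it Estimating $X$ for one message:} Fix $x$ and drop it from the notation. Define
\begin{equation}
C\eqdef\sum_{j,l}\pi_x(|l\ra\la j|)\,T_{jl}.
\end{equation}
Then
\begin{equation}\label{C}
V_+^\dagger X=\delta\sum_{j,l}v_l\otimes\la j|T_{jl}=V_-^\dagger C,\qquad
\ntr_B[CC^\dagger]=\frac1d\sum_{j,j'}\la j|(T^2)_{jj'}|j'\ra\le I .
\end{equation}
The inequality holds because the middle expression is the compression of $T^2$ by a maximally entangled unit vector on $B'B$. By~\eqref{vv}, $\|C^\dagger V_+\|\le1$.

The norm of $C$ itself may be large, so we introduce the filter $G\eqdef(I+\delta^2CC^\dagger)^{-1}$. The inequality $t/(1+t)^2\le\frac14$ gives $GCC^\dagger G\le I/(4\delta^2)$ and $(I-G)^2\le\delta^2CC^\dagger/4$. Hence
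\begin{equation}\label{G}
\|C^\dagger G\|\le\frac1{2\delta},\qquad\|(I-G)V_+\|\le\frac\delta2 .
\end{equation}
Set $\hat\eta\eqdef V^\dagger G\xi$. Since $\hat\eta-\eta=V_-^\dagger G\xi-V_+^\dagger(I-G)\xi$, we have
\begin{equation}\label{eta}
\|\hat\eta\|\le2\|\xi\|,\qquad\|\xi-V_+\hat\eta\|\le\|r\|+2\delta\|\xi\| .
\end{equation}

We apply the domination bound~\eqref{dom} twice. Put $\chi\eqdef V^\dagger G(\Omega\otimes\zeta)=V_-^\dagger(\Omega\otimes G\zeta)$. Then
\begin{equation}\label{chi}
\|\chi\|\le\delta,\qquad V_-\chi=\delta^2\,\Omega\otimes G\zeta .
\end{equation}
By~\eqref{G}, $\|C^\dagger V\chi\|\le\|C^\dagger V_+\chi\|+\delta^2\|C^\dagger G\|\le\frac32\delta$. The operator $C^\dagger VV^\dagger G$ belongs to $\mathfrak M$, so~\eqref{dom} gives
\begin{equation}\label{first}
\|C^\dagger V\hat\eta\|\le2\delta .
\end{equation}
For the second application, let
\begin{equation}\label{Z}
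Z\eqdef V^\dagger C^\dagger V-\ntr_BC^\dagger=V_+^\dagger C^\dagger V_-+V_-^\dagger C^\dagger V .
\end{equation}
The first expression shows that $ZV^\dagger G$, followed by the isometry $|1\ra:\mathcal K_x\to\mathcal K$, belongs to $\mathfrak M$. By~\eqref{chi}, $V_+^\dagger C^\dagger V_-\chi=0$, because every $u_i^\dagger$ annihilates $\Omega$. The second expression therefore gives $\|Z\chi\|\le\frac32\delta^2$, and~\eqref{dom} gives $\|Z\hat\eta\|\le2\delta^2$. Combining this with~\eqref{eta}, \eqref{first} and~\eqref{Z}, we obtain
\begin{equation}\label{second}
\|C^\dagger V_-\hat\eta\|\le2\delta+2\|\xi\|,\qquad\|V_+^\dagger C^\dagger V_-\hat\eta\|\le4\delta^2 .
\end{equation}

Using~\eqref{C} and $\xi=V_+\eta+r$, we can write
\begin{equation}
\la\xi|X\xi\ra=\la\xi-V_+\hat\eta\,|X\xi\ra+\la C^\dagger V_-\hat\eta\,|r\ra+\la V_+^\dagger C^\dagger V_-\hat\eta\,|\eta\ra .
\end{equation}
By~\eqref{X}, \eqref{eta} and~\eqref{second},
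\begin{equation}
|\la\xi|X\xi\ra|\le\tfrac12\delta\sqrt n\,\big(\|r\|+2\delta\|\xi\|\big)\|\xi\|+2\big(\delta+\|\xi\|\big)\|r\|+4\delta^2\|\xi\| .
\end{equation}

\medskip
\noindent{\it Summing over messages:} Put $y\eqdef\gamma\delta\sqrt n$. By the Cauchy--Schwarz inequality, \eqref{gamma} and $2\delta\le\gamma$, the three terms above sum over $x$ to at most $y$, $2y+2\gamma$ and $2y$, respectively. Hence $\sum_x|\la\xi_x|X\xi_x\ra|\le5y+2\gamma$. Together with~\eqref{small}, \eqref{Ydec}, \eqref{large} and $n/d^2\le y^2/4$, this yields
\begin{equation}
\frac{y^2}4+10y\ge\frac{1-\gamma^2}2-4\gamma .
\end{equation}
Since $\gamma\le\frac1{32}$, the right-hand side exceeds $0.37$. For $y\le\frac1{32}$ the left-hand side is below $0.32$. Therefore $y>\frac1{32}$, and by~\eqref{gamma},
\begin{equation}
n>\frac d{1024\,\gamma^2}\ge\frac{d\,z}{9216}.
\end{equation}
This contradicts~\eqref{contra}.
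\end{proof}

\subsection*{Proof of Theorem~\ref{optimal}}

\noindent\textbf{Theorem.} {\it For $k\ge0$, the estimate~\eqref{opt} holds for $U$ when $\eps\in(0,\frac12]$ and for $U_{\rm c}$ when $\eps\in[0,\frac12]$. Moreover, $U(2,0)=\infty$.}

\begin{proof}
{\it Upper bound:} Theorem~\ref{upper} gives the bound $2k+6$. For $\eps>0$, fix $\sigma$ and take $n=\lceil2\lambda_\sigma/\eps\rceil\le3\lambda_\sigma/\eps$. Lemmas~\ref{approx} and~\ref{realize} give a limit $\mM$ of finite-dimensional $n$-message protocols whose Choi matrix is at least $qJ$, where
\begin{equation}
q=(1+\lambda_\sigma/n)^{-2}>1-2\lambda_\sigma/n\ge1-\eps .
\end{equation}
Thus $\mM=q\mN+(1-q)\mN'$ for some channel $\mN'$, and $\frac12\|\mM-\mN\|_\diamond<\eps$. Since the inequality is strict, a sufficiently good finite-dimensional approximation also has error at most $\eps$. So
\begin{equation}
\cost^\eps(\mN)\le I_{\max}(\mN)+\log\frac1\eps+2 .
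\end{equation}

\medskip
\noindent{\it Lower bound:} For $k<7$ the claim follows from $\costc^\eps\ge0$. For $k\ge7$, apply Theorem~\ref{lower} with $d=\lfloor2^{k-1}\rfloor$. The resulting channel has $I_{\max}\le k$, and $\log d\ge k-2$. Its cost is at least $k+\min\{k,\log(1/\eps)\}-20$.

\medskip
\noindent{\it Zero error in finite dimensions:} We use the ``clueless Eve'' channel of~\cite{BDH} and an entropic form of the entanglement-spread argument given there. The input and output have basis $|0\ra,\dots,|D\ra$, and the Kraus operators are
\begin{equation}
K_j=D^{-1/2}|j\ra\la0|+|0\ra\la j|,\qquad j\in[D].
\end{equation}
Applying $|\alpha+\beta\ra\la\alpha+\beta|\le2|\alpha\ra\la\alpha|+2|\beta\ra\la\beta|$ to each vectorized $K_j$ gives
\begin{equation}
J\le2\,I\otimes\Big(|0\ra\la0|+\frac1D\sum_{j\in[D]}|j\ra\la j|\Big).
\end{equation}
So $I_{\max}\le2$.

Consider an exact finite-dimensional protocol with $n$ messages. We may assume that the shared state is pure, by giving its purification to Alice. Let $B_0$ be Bob's share and $X$ the message. Dilate all operations to isometries, with Alice keeping a copy of $X$. Let $G_A$ and $G_B$ be all the systems that Alice and Bob discard. The protocol is then a Stinespring isometry of the channel. It therefore has the form $\sum_jK_j\otimes|\vartheta_j\ra$ for some vectors $\vartheta_j$ on $G_AG_B$.

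For a pure input on $RA$, purity of the global state gives $H(G_A)=H(RXB_0)$, where $H$ is the von Neumann entropy. The state of $RXB_0$ is classical on $X$. Its marginal on $RB_0$ is a product state whose $B_0$ factor does not depend on the input. Hence
\begin{equation}\label{spread}
H(R)+H(B_0)\le H(G_A)\le H(R)+H(B_0)+\log n .
\end{equation}
Now compare the inputs $|0\ra^R|0\ra^A$ and $D^{-1/2}\sum_{j\in[D]}|j\ra^R|j\ra^A$. Both leave $G_AG_B$ in the state $\frac1D\sum_j|\vartheta_j\ra\la\vartheta_j|$, so they give the same value of $H(G_A)$. Their reference entropies are $0$ and $\log D$. Since $H(B_0)$ is finite, \eqref{spread} implies $\log n\ge\log D$. As $D$ is arbitrary, $U(2,0)=\infty$.
\end{proof}

\end{document}
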